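\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}

\newcommand{\W}{\mathbf{W}}
\renewcommand{\P}{\mathbf{P}}
\newcommand{\Q}{\mathbf{Q}}
\newcommand{\R}{\mathbf{R}}
\newcommand{\Sb}{\mathbf{S}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Pc}{\mathcal{P}}
\newcommand{\Nc}{\mathcal{N}}
\newcommand{\Ent}{\mathrm{H}}
\newcommand{\vol}{\mathrm{vol}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\rhohat}{\widehat{\rho}}
\newcommand*\diff{\mathop{}\!\mathrm{d}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\title{A short proof of consistency for trajectory inference}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

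\begin{abstract}
Lavenant, Zhang, Kim and Schiebinger showed that an entropy-penalized estimator
recovers the law of a diffusion with gradient drift from samples of its temporal
marginals, even with one sample per time point. We give a short proof for the
same estimator, the same class of manifolds and diffusions, and the same limits.
The first-order condition of the limiting problem shows that its minimizer
already has positive, continuous marginal densities. One tangent-line inequality
at this minimizer then replaces the regularization and $\Gamma$-convergence
arguments, and the convergence holds in total variation. We also correct one
point in the original statement. Its conclusion holds exactly when the samples
obey a law of large numbers. This is always so in probability, and is so almost
surely if the mesh of the $T$ time points is $o(1/\log T)$, but it can fail
almost surely for slower grids.
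\end{abstract}

\tableofcontents

\section{Introduction}

Sequencing a cell destroys it. A time course of single-cell measurements
therefore shows a population at several instants, but never shows the same cell
twice. Trajectory inference asks whether the motion of the cells can be recovered
all the same. Lavenant, Zhang, Kim and Schiebinger~\cite{LZKS} gave a positive
answer for diffusions driven by a potential: a convex estimator converges to the
true law on paths as the observation times fill the interval. The purpose of this
article is to give a simpler proof of their theorem.

\subsection{Mathematical setup}

The state of a cell is a point of a compact Riemannian manifold $\X$, and it
evolves according to
\begin{equation}\label{eq:sde}
\diff X_t=-\nabla\Psi(t,X_t)\diff t+\sigma\diff B_t,\qquad t\in[0,1].
\end{equation}
The noise level $\sigma>0$ is known and the potential $\Psi$ is not. We write
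$\P$ for the law of the whole path, $\P_t$ for the law of $X_t$, and $\W$ for the
law of stationary Brownian motion with diffusivity $\sigma^2$.

\subsection{Inference goal}

At each of the times $t_1<\dots<t_T$ we observe one or more independent samples
of $\P_{t_i}$, and we wish to estimate $\P$. Let $\rhohat_i$ be the empirical
measure at time $t_i$, smoothed by running the heat flow for a time $h$. The
estimator $\R^{T,\lambda,h}$ of~\cite{LZKS} is the law on paths that minimizes
\[
\R\mapsto\sigma^2\Ent(\R|\W)+\frac1\lambda\sum_{i=1}^T(t_{i+1}-t_i)\,
\Ent(\rhohat_i|\R_{t_i}),
\]
where $\Ent$ is the relative entropy and $t_{T+1}=1$.

\subsection{Summary of contribution}

\begin{theorem}[See Theorem~\ref{thm:main}]
Whenever the samples obey the law of large numbers in space and time,
\[
\lim_{(\lambda,h)\to(0,0)}\Big(\lim_{T\to\infty}\R^{T,\lambda,h}\Big)=\P .
\]
\end{theorem}

\subsubsection{The idea of the proof}

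The hard step is $T\to\infty$. The data converge only weakly, and they are tested
against $\log\R_t(x)$, which for a general $\R$ is neither bounded nor
continuous. The proof in~\cite{LZKS} smooths every competitor $\R$ and estimates
the effect of this on each term of the functional.

We need regularity for a single law, the minimizer $\Q$ of the limiting problem.
Let $q$ be the density of its marginals, $p$ the density of the limiting data,
and $\beta=1/(\lambda\sigma^2)$. The first-order condition reads
\[
\log\frac{\diff\Q}{\diff\W}
=\beta\int_0^1\frac pq(t,X_t)\diff t+\Ent(\Q|\W)-\beta .
\]
The first two terms on the right are nonnegative. Hence $q\ge e^{-\beta}$, so
$p/q$ is bounded, and the Markov property then makes $q$ continuous. Linearizing
the empirical data term at $\Q$ tests the data only against continuous functions
that do not depend on $T$. For these, weak convergence is enough. The same
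formula supplies the test function that settles the limit $(\lambda,h)\to(0,0)$.

The following parts of~\cite{LZKS} become unnecessary (numbers refer to the arXiv
version): the Gaussian heat kernel bounds and equicontinuity estimates (2.12,
2.13), the duality theorem for prescribed marginals (2.15), the smoothing
operator on path laws (2.17, 2.18), the Fisher information and logarithmic
Sobolev estimates (2.22, 2.23), and the two $\Gamma$-convergence inequalities
(2.24, 2.25).

\subsubsection{A note on almost sure convergence}

Theorem~2.3 of~\cite{LZKS} asserts almost sure convergence as soon as the
observation times become dense, and its proof appeals to the law of large
numbers. The samples form a triangular array with independent rows, however, and
the strong law can fail if the grid is refined very slowly. In that case the
printed assertion is false, as Appendix~\ref{app} shows. The appendix also shows
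that, on a connected manifold, our proof covers every realization of the samples
for which the conclusion is true. In particular we obtain almost sure convergence
for every sampling scheme for which it holds. Convergence in probability holds
for all schemes.

\subsection{Organization of the article}

Section~\ref{sec:theory} contains the precise statement and the complete proof,
which invokes no result of~\cite{LZKS}. Section~\ref{sec:disc} comments on its
scope. Appendix~\ref{app} treats the sampling condition and is not used in the
proof.

\subsection{Related work}

\paragraph{Guarantees for trajectory inference.}
The closest work is~\cite{LZKS} itself, and we know of no later simplification of
its proof. Gu, Chien and Greenewald~\cite{GCG} extend the theorem to partial
observations, keeping the overall structure of the argument. Chizat, Zhang, Heitz
and Schiebinger~\cite{CZHS} study how to compute a variant of the estimator, and
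Yao, Nitanda, Chen and Yang~\cite{YNCY} prove rates for the smoothed marginals of
that variant. Yao, Kim and Schiebinger~\cite{YKS} prove stability on path space
when many marginals are imposed exactly, under smoothness assumptions.

\paragraph{Ideas kept from the original proof.}
Theorem~\ref{thm:var} is \cite[Theorem~2.1]{LZKS}. We repeat its Girsanov
argument, which is credited there to A.~Baradat. Lemma~\ref{lem:heat} is a dual
form of \cite[Proposition~2.16]{LZKS} and rests on the same use of the
Bakry--\'Emery estimate. Because we have an explicit test function, we need no
duality theorem to apply it.

\paragraph{First-order conditions in entropy minimization.}
It is well known that entropy-penalized minimizers are Gibbs measures: see
\cite{Cs,HRSS}, \cite[Proposition~3.2]{CZHS} for finitely many snapshots, and
\cite{CCR} for general results, including stability, that apply on path space.
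Bounding the entropy relative to the minimizer by linearizing a convex term is
also standard in the study of mean-field Langevin dynamics~\cite{Ch,NWS}. What we
add is the observation that, for the singular data term at hand, the Gibbs
formula provides the positivity and continuity that consistency requires.

\section{Theoretical results: consistency from the first-order condition}
\label{sec:theory}

\paragraph{Setting and notations.}
Throughout, $\X$ is a closed (compact, without boundary) smooth Riemannian
manifold. Its volume measure $\vol$ is normalized to have mass one, and measures
on $\X$ are identified with their densities. We fix $\kappa\ge0$ with
$\mathrm{Ric}\ge-\kappa$. The heat semigroup is $\Phi_h=e^{h\Delta}$. For $h>0$
it has a smooth symmetric kernel $k_h$, and on functions of $(t,x)$ it acts in
$x$. We write $V_t=V(t,\cdot)$, and $\iint$ for integration against
$\diff t\,\vol(\diff x)$ on $[0,1]\times\X$.

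Let $\Omega=C([0,1],\X)$, with canonical process $(X_t)$. Measures converge in
the narrow topology unless we say otherwise. Under $\W\in\Pc(\Omega)$ the process
has generator $\frac{\sigma^2}2\Delta$ and initial law $\vol$. For a Borel
function $V$ on $[0,1]\times\X$, bounded or nonnegative, set
\[
I_V=\int_0^1V(t,X_t)\diff t,\qquad \Lambda(V)=\log\E_\W\,e^{I_V}.
\]

Besides the solvability of linear parabolic equations with smooth coefficients
and Hoeffding's inequality, we use three textbook facts.

\smallskip\noindent\emph{Entropy} \cite[Section~1.4]{DE}, \cite{Cs}.
For probability measures on a Polish space, $\Ent(\alpha|\gamma)$ is nonnegative,
jointly convex and jointly lower semicontinuous. As a function of $\alpha$ it has
compact sublevel sets and is strictly convex where finite. Pinsker's inequality
reads $\|\alpha-\gamma\|_\TV^2\le2\Ent(\alpha|\gamma)$, and for bounded Borel $U$,
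\begin{equation}\label{eq:DV}
\E_\alpha U\le\Ent(\alpha|\gamma)+\log\E_\gamma e^U .
\end{equation}

\noindent\emph{The Bakry--\'Emery estimate} \cite[Theorem~4.7.2]{BGL}.
For smooth $f$ on $\X$,
\begin{equation}\label{eq:BE}
|\nabla\Phi_hf|^2\le e^{2\kappa h}\,\Phi_h\big(|\nabla f|^2\big).
\end{equation}

\noindent\emph{Girsanov's theorem} \cite[Chapter~VIII]{RY}.
For $\varphi\in C^2([0,1]\times\X)$ put
\begin{equation}\label{eq:gir}
\Nc\varphi=\partial_t\varphi+\tfrac{\sigma^2}2\big(\Delta\varphi+|\nabla\varphi|^2\big),
\qquad
M^\varphi=\exp\big(\varphi_1(X_1)-\varphi_0(X_0)-I_{\Nc\varphi}\big).
\end{equation}
By It\^o's formula, $M^\varphi$ is the final value of the stochastic exponential
of the $\W$-martingale part of $\varphi_t(X_t)$, and this exponential is bounded.
Thus $\E_\W[M^\varphi|X_0]=1$. For any probability density $m$ on $\X$, the
measure $m(X_0)M^\varphi\,\W$ is the law of the diffusion with generator
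$\frac{\sigma^2}2\Delta+\sigma^2\nabla\varphi_t\cdot\nabla$ and initial law $m$.

\paragraph{Statement of the results.}
From now on $\P$ is the law of~\eqref{eq:sde}, where
$\Psi\in C^2([0,1]\times\X)$ and $\Ent(\P_0|\vol)<\infty$. We first recall why
the marginals determine $\P$.

\begin{theorem}\label{thm:var}
The entropy $\Ent(\P|\W)$ is finite. If $\R\in\Pc(\Omega)$ satisfies $\R_t=\P_t$
for all $t$ and $\Ent(\R|\W)\le\Ent(\P|\W)$, then $\R=\P$.
\end{theorem}

Now we describe the data. For each $T\ge1$ take instants
$0\le t^T_1<\dots<t^T_T\le t^T_{T+1}:=1$, with weights $w^T_i=t^T_{i+1}-t^T_i$.
At time $t^T_i$ we observe $N^T_i\ge1$ points $X^T_{i,j}\in\X$. The smoothed
snapshots and the space-time empirical measure are
\[
\rhohat^{\,T,h}_i=\frac1{N^T_i}\sum_{j=1}^{N^T_i}k_h(\cdot,X^T_{i,j}),
\qquad
\mu^T=\sum_{i=1}^T\frac{w^T_i}{N^T_i}\sum_{j=1}^{N^T_i}\delta_{(t^T_i,X^T_{i,j})}.
\]
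For $\lambda,h>0$ let $\beta=1/(\lambda\sigma^2)$, and let $\R^{T,\lambda,h}$
minimize
\begin{equation}\label{eq:FT}
F_T(\R)=\Ent(\R|\W)+\beta\sum_{i=1}^Tw^T_i\,
\Ent\big(\rhohat^{\,T,h}_i\big|\R_{t^T_i}\big)
\end{equation}
over $\Pc(\Omega)$. Up to a factor $\sigma^2$ and an additive constant, this is
the functional of \cite[Theorem~2.3]{LZKS}. Similarly, given a probability
measure $\nu=\diff t\,\nu_t(\diff x)$ on $[0,1]\times\X$ with uniform time
marginal, let $\Q^{\nu,\lambda,h}$ minimize
\begin{equation}\label{eq:F}
F_\nu(\R)=\Ent(\R|\W)+\beta\int_0^1\Ent(\Phi_h\nu_t|\R_t)\diff t .
\end{equation}
Both minimizers exist and are unique. Indeed, each functional is finite at $\W$,
lower semicontinuous (by Fatou's lemma), strictly convex where finite, and no
smaller than $\Ent(\cdot|\W)$.

\begin{theorem}\label{thm:main}
Let $\mu=\diff t\,\P_t(\diff x)$. Suppose that the mesh
$\delta_T=\max(t^T_1,w^T_1,\dots,w^T_T)$ tends to $0$, and that the $X^T_{i,j}$
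are independent, with $X^T_{i,j}$ distributed according to $\P_{t^T_i}$.
\begin{enumerate}[label=(\alph*)]
\item For every realization of the samples such that $\mu^T\to\mu$, the inner
limit below exists for all $\lambda,h>0$, and
\begin{equation}\label{eq:main}
\lim_{(\lambda,h)\to(0,0)}\Big(\lim_{T\to\infty}\R^{T,\lambda,h}\Big)=\P .
\end{equation}
\item Set $v_T=\sum_i(w^T_i)^2/N^T_i$. Then $\mu^T\to\mu$ almost surely, and so
\eqref{eq:main} holds almost surely, provided that
\begin{equation}\label{eq:BC}
\sum_Te^{-c/v_T}<\infty\quad\text{for every }c>0 .
\end{equation}
\item With or without \eqref{eq:BC}, formula \eqref{eq:main} holds with the inner
limit taken in probability.
\end{enumerate}
\end{theorem}

\begin{remark}
No relation between $\lambda$ and $h$ is imposed, and $N^T_i=1$ is allowed. Since
$v_T\le\delta_T$, condition~\eqref{eq:BC} holds whenever $\delta_T=o(1/\log T)$,
for instance for evenly spaced times. Both limits in \eqref{eq:main} also hold in
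total variation, by Theorem~\ref{thm:inner} and Remark~\ref{rk:tv}.
\end{remark}

We treat the two limits separately. Both statements are deterministic.

\begin{theorem}\label{thm:inner}
Fix $\lambda,h>0$. If $\mu^T\to\nu=\diff t\,\nu_t(\diff x)$ along a sequence of
values of $T$, then $\Ent(\R^{T,\lambda,h}|\Q^{\nu,\lambda,h})\to0$ along that
sequence.
\end{theorem}

\begin{theorem}\label{thm:outer}
For $\mu=\diff t\,\P_t(\diff x)$, we have $\Q^{\mu,\lambda,h}\to\P$ as
$(\lambda,h)\to(0,0)$.
\end{theorem}

\begin{proof}[\bf Proof of Theorem~\ref{thm:main}]
Part (a) follows from these two theorems and Pinsker's inequality.

For (b), let $a$ be continuous on $[0,1]\times\X$ with $|a|\le1$. The expectation
of $\int a\diff\mu^T$ is a Riemann sum of the continuous function
$t\mapsto\int a_t\diff\P_t$, so it tends to $\int a\diff\mu$. By Hoeffding's
inequality~\cite{Ho}, $\int a\diff\mu^T$ differs from its expectation by more
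than $\eta$ with probability at most $2e^{-\eta^2/(2v_T)}$. Now apply the
Borel--Cantelli lemma to a countable dense set of such $a$ and to rational
$\eta>0$.

For (c), note that $v_T\to0$. Every subsequence therefore has a further
subsequence satisfying~\eqref{eq:BC}, along which
$\R^{T,\lambda,h}\to\Q^{\mu,\lambda,h}$ almost surely. This gives convergence in
probability, and Theorem~\ref{thm:outer} applies as before.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:var}}

\begin{proof}
Take $\varphi=-\Psi/\sigma^2$ in \eqref{eq:gir}, and let $m$ be the density of
$\P_0$. Then
\[
\log\frac{\diff\P}{\diff\W}
=\log m(X_0)+\varphi_1(X_1)-\varphi_0(X_0)-I_{\Nc\varphi}.
\]
The first term is integrable under both $\P$ and $\R$, and the others are
bounded. The expectation of each term depends only on the marginals. So the
right-hand side has the same finite expectation $\Ent(\P|\W)$ under both laws,
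and $\Ent(\R|\P)=\Ent(\R|\W)-\Ent(\P|\W)\le0$.
\end{proof}

\subsection{Preliminaries for the proofs of Theorems~\ref{thm:inner}
and~\ref{thm:outer}}

Fix $\nu,\lambda,h$. Write $\Q=\Q^{\nu,\lambda,h}$ and
$p(t,x)=\int k_h(x,y)\,\nu_t(\diff y)$. The function $p$ is bounded and Borel,
and $\iint p=1$.

\begin{prop}\label{prop:gibbs}
There is a continuous function $q\ge e^{-\beta}$ on $[0,1]\times\X$ such that
$q_t$ is the density of $\Q_t$ for every $t$. With $V=\beta p/q$,
\begin{equation}\label{eq:gibbs}
\frac{\diff\Q}{\diff\W}=e^{I_V-\Lambda(V)},\qquad\Lambda(V)=\beta-\Ent(\Q|\W).
\end{equation}
\end{prop}

\begin{proof}
\emph{The first-order condition.}
Let $f=\diff\Q/\diff\W$, and for the moment let $q$ be any Borel density of
$\diff t\,\Q_t(\diff x)$. As $F_\nu(\Q)<\infty$, we have $p=0$ almost everywhere
on $\{q=0\}$. Put $V=0$ on that set and $V=\beta p/q$ elsewhere. Then
$\E_\Q I_V=\iint Vq=\beta$.

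Let $A\subset\Omega$ be a Borel set with $\W(A)>0$, let $\R=\W(\cdot|A)$, and let
$r$ be the density of $\diff t\,\R_t(\diff x)$. Set
$f^s=(1-s)f+s\mathbf 1_A/\W(A)$. Then
\[
F_\nu\big((1-s)\Q+s\R\big)
=\E_\W[f^s\log f^s]+\beta\iint p\log\frac{p}{(1-s)q+sr}.
\]
Both integrands are convex in $s$. They are integrable at $s=0$, and also at
$s=\frac12$ because $\mathbf 1_A$ is bounded and $(q+r)/2\ge q/2$. Their
difference quotients at $0$ decrease as $s\downarrow0$. Monotone convergence and
the minimality of $\Q$ therefore give
\[
0\le\big(\E_\R\log f-\Ent(\Q|\W)\big)+\big(\beta-\E_\R I_V\big),
\]
where a priori each bracket lies in $[-\infty,\infty)$. Since $A$ is arbitrary,
\[
Y:=\log f-I_V+\beta-\Ent(\Q|\W)\ge0\qquad\W\text{-a.e.}
\]
Both $I_V$ and $\Ent(\Q|\W)$ are nonnegative, so $f\ge e^{-\beta}$. Moreover
$\E_\Q Y=0$. Hence $Y$ vanishes $\Q$-a.e., and therefore $\W$-a.e. This is
\eqref{eq:gibbs}, because $\E_\W f=1$.

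\smallskip\emph{Continuity.}
From $f\ge e^{-\beta}$ we get $\Q_t\ge e^{-\beta}\vol$ for every $t$. Changing
$q$ on a null set of $[0,1]\times\X$ changes $I_V$ only on a $\W$-null set. We
may thus assume $q\ge e^{-\beta}$ everywhere, so that
$0\le V\le C:=\beta e^\beta\max k_h$.

Let $Z$ be a Brownian motion with diffusivity $\sigma^2$, started at $x$ under
$\E^x$, and set
\[
u(t,x)=\E^x\exp\int_t^1V(\tau,Z_{\tau-t})\diff\tau,\qquad
\check u(t,x)=\E^x\exp\int_0^tV(\tau,Z_{t-\tau})\diff\tau .
\]
Under $\W$, given $X_t=x$, the future and the reversed past are independent
copies of $Z$. By \eqref{eq:gibbs}, $\Q_t$ has density
$e^{-\Lambda(V)}u_t\check u_t$ for every $t$. For $t<s\le1$ the Markov property
gives
\[
0\le\log u(t,x)-\log\big(\Phi_{\sigma^2(s-t)/2}\,u_s\big)(x)\le C(s-t).
\]
For fixed $s$, the subtracted term is continuous on $[0,s)\times\X$. The
oscillation of $\log u$ at a point $(t,x)$ with $t<1$ is thus at most $C(s-t)$
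for all $s\in(t,1]$, so it is zero. Continuity at $t=1$ follows from
$0\le\log u_t\le C(1-t)$. By time reversal $\check u$ is continuous as well. We
take $q=e^{-\Lambda(V)}u\check u$, for which the bound $q\ge e^{-\beta}$ holds
everywhere by continuity.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:inner}}

\begin{proof}
Keep $\Q$, $q$, $V$ and $C$ as above. Write $\R=\R^{T,\lambda,h}$ and drop the
superscripts on the data. Define a function on $\Omega$ by
\[
G_T(\omega)=\beta\sum_iw_i\frac{\rhohat_i(\omega_{t_i})}{q(t_i,\omega_{t_i})}
=\beta\int\frac{k_h(\omega_t,y)}{q(t,\omega_t)}\,\mu^T(\diff t,\diff y).
\]
For each path $\omega$ the last integrand is continuous in $(t,y)$, so
$G_T(\omega)\to I_V(\omega)$. Also $0\le G_T\le C$. It follows that
\[
D_T:=G_T-I_V-\E_\Q[G_T-I_V]
\]
is bounded uniformly in $T$ and tends to $0$ pointwise.

We compare $F_T(\R)$ with $F_T(\Q)$, both of which are finite. For the entropy
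term, \eqref{eq:gibbs} gives
\[
\Ent(\R|\W)-\Ent(\Q|\W)=\Ent(\R|\Q)+\E_\R I_V-\E_\Q I_V .
\]
For the data term, let $r_i$ be the density of $\R_{t_i}$. The inequality
$-\log z\ge1-z$ gives
\[
\beta\sum_iw_i\big(\Ent(\rhohat_i|\R_{t_i})-\Ent(\rhohat_i|\Q_{t_i})\big)
\ge\beta\sum_iw_i\int\rhohat_i\Big(1-\frac{r_i}{q_{t_i}}\Big)\diff\vol
=\E_\Q G_T-\E_\R G_T .
\]
Add these two relations, and use $F_T(\R)\le F_T(\Q)$ and then \eqref{eq:DV}:
\[
\Ent(\R|\Q)\le\E_\R D_T\le\tfrac12\Ent(\R|\Q)+\tfrac12\log\E_\Q e^{2D_T}.
\]
Thus $\Ent(\R|\Q)\le\log\E_\Q e^{2D_T}$, which tends to $0$ by dominated
convergence.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:outer}}

It remains to account for the smoothing of the data. This is the only place where
curvature enters.

\begin{lemma}\label{lem:heat}
Let $\theta=e^{-2\kappa h}\le1$. For every continuous $V$ on $[0,1]\times\X$, we
have $\Lambda(\theta\Phi_hV)\le\theta\Lambda(V)$.
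\end{lemma}

\begin{proof}
Both sides are continuous in $V$ for the uniform norm, so we may take $V$ smooth.
For any smooth $\varphi$ with $\varphi_1=0$, the identity
$\E_\W[M^\varphi|X_0]=1$ gives
\begin{equation}\label{eq:FK}
\Lambda(-\Nc\varphi)=\log\int e^{\varphi_0}\diff\vol .
\end{equation}
Let $u$ be the smooth positive solution of
$\partial_tu+\frac{\sigma^2}2\Delta u+Vu=0$ with $u_1=1$. Then $\varphi=\log u$
satisfies $\varphi_1=0$ and $\Nc\varphi=-V$. Set $\psi=\theta\Phi_h\varphi$. The
operator $\Phi_h$ commutes with $\partial_t$ and $\Delta$, and
$|\nabla\psi|^2\le\theta\,\Phi_h(|\nabla\varphi|^2)$ by \eqref{eq:BE}. Hence
$\Nc\psi\le\theta\Phi_h\Nc\varphi=-\theta\Phi_hV$. By \eqref{eq:FK} and two
applications of Jensen's inequality,
\[
\Lambda(\theta\Phi_hV)\le\Lambda(-\Nc\psi)
=\log\int e^{\theta\Phi_h\varphi_0}\diff\vol
\le\theta\log\int\Phi_h(e^{\varphi_0})\diff\vol=\theta\Lambda(V).\qedhere
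\]
\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm:outer}]
Apply Proposition~\ref{prop:gibbs} with $\nu=\mu$. Here
$p(t,x)=\E_\P\,k_h(x,X_t)$ is continuous, and so is $V=\beta p/q$. By the
symmetry of $k_h$, inequality \eqref{eq:DV}, Lemma~\ref{lem:heat} and
\eqref{eq:gibbs}, in this order,
\[
\theta\beta\iint\frac{p^2}q=\E_\P I_{\theta\Phi_hV}
\le\Ent(\P|\W)+\Lambda(\theta\Phi_hV)
\le\Ent(\P|\W)+\theta\big(\beta-\Ent(\Q|\W)\big).
\]
By the Cauchy--Schwarz inequality,
$\iint p^2/q-1=\iint(p-q)^2/q\ge(\iint|p-q|)^2$. Therefore
\begin{equation}\label{eq:key}
\Ent(\Q|\W)+\frac1{\lambda\sigma^2}\Big(\iint|p-q|\Big)^2
\le e^{2\kappa h}\,\Ent(\P|\W).
\end{equation}

Let $(\lambda,h)\to(0,0)$ along any sequence. By \eqref{eq:key} the laws
$\Q=\Q^{\mu,\lambda,h}$ stay in a compact set, every limit point $\R$ satisfies
$\Ent(\R|\W)\le\Ent(\P|\W)$, and $\iint|p-q|\to0$. Along a subsequence converging
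to $\R$ we have, for every continuous $a$ on $[0,1]\times\X$,
\[
\E_\R I_a=\lim\iint aq=\lim\iint ap=\lim\E_\P I_{\Phi_ha}=\E_\P I_a .
\]
Thus $\R_t=\P_t$ for almost every $t$, and then for every $t$ because paths are
continuous. Theorem~\ref{thm:var} gives $\R=\P$.
\end{proof}

The proof of Theorem~\ref{thm:main} is now complete.

\begin{remark}\label{rk:tv}
The convergence $\Q\to\P$ also holds in total variation. With $\Sb=(\Q+\P)/2$,
Pinsker's inequality and the parallelogram identity of~\cite{Cs} give
\[
\tfrac14\|\Q-\P\|_\TV^2\le\Ent(\Q|\Sb)+\Ent(\P|\Sb)
=\Ent(\Q|\W)+\Ent(\P|\W)-2\Ent(\Sb|\W).
\]
Since $\Sb\to\P$, the right-hand side tends to $0$ by \eqref{eq:key} and lower
semicontinuity.
\end{remark}

\section{Discussion}\label{sec:disc}

The logarithmic data term is singular where a marginal density vanishes. Its
derivative has a sign, however, and that sign keeps the minimizer away from the
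singularity. This is why the competitors never have to be regularized.

The argument has two limitations. First, it uses the boundedness of the smoothed
data, which is automatic for the estimator. We have not reproved the auxiliary
Theorem~2.7 of~\cite{LZKS} for arbitrary data of bounded Fisher information,
since the consistency theorem does not need it. Second, the lower bound
$e^{-\beta}$ is exponentially small in $1/\lambda$. Useful rates in a joint limit
of $T$, $\lambda$ and $h$ would presumably require a better one.

\appendix

\section{The law of large numbers is necessary}\label{app}

We show that Theorem~\ref{thm:main}(a) loses nothing, and that
condition~\eqref{eq:BC} cannot simply be dropped from part (b). In this appendix
$\X$ is connected. This is implicit in~\cite{LZKS}, which uses a positive lower
bound on the heat kernel.

\begin{prop}\label{prop:converse}
Suppose $\delta_T\to0$. If \eqref{eq:main} holds for a realization of the
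samples, then $\mu^T\to\mu$ for that realization.
\end{prop}

\begin{proof}
By compactness it suffices to show that every limit point $\nu$ of $(\mu^T)$
equals $\mu$. The time marginal of $\nu$ is uniform because $\delta_T\to0$. By
Theorem~\ref{thm:inner} the inner limit in \eqref{eq:main} is
$\Q^{\nu,\lambda,h}$. Hence $\Q^{\nu,\lambda,h}\to\P$ as $(\lambda,h)\to(0,0)$.

We claim that for each fixed $h>0$,
\begin{equation}\label{eq:fit}
\lim_{\lambda\to0}\int_0^1\Ent\big(\Phi_h\nu_t\big|\Q^{\nu,\lambda,h}_t\big)\diff t=0 .
\end{equation}
The function $p(t,x)=\Phi_h\nu_t(x)$ lies between two positive constants, and
each of its derivatives in $x$ is bounded. Extend it by $1$ for $t\notin[0,1]$
and mollify in $t$. Given $\eta>0$, this produces a smooth positive function $r$
with $\int r_t\diff\vol=1$ and $\iint p\log(p/r)\le\eta$. For each $t$, the
right-hand side of the elliptic equation
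\[
\operatorname{div}(r_t\nabla\chi_t)=\partial_tr_t-\tfrac{\sigma^2}2\Delta r_t
\]
has mean zero. So there is a unique solution $\chi_t$ of mean zero, and it is
smooth in $(t,x)$. Let $\Sb$ be the law of \eqref{eq:sde} with potential $\chi$
and initial density $r_0$. Then $r$ solves the Fokker--Planck equation of $\Sb$,
so $\Sb_t=r_t$ by uniqueness. Also $\Ent(\Sb|\W)<\infty$ by
Theorem~\ref{thm:var}. Using $\Sb$ as a competitor in \eqref{eq:F} bounds the
integral in \eqref{eq:fit} by $\eta+\lambda\sigma^2\Ent(\Sb|\W)$. This proves the
claim.

We can therefore choose $(\lambda_n,h_n)\to(0,0)$ along which the integral in
\eqref{eq:fit} tends to $0$. By Pinsker's inequality, the total variation
distance between $\diff t\,\Phi_{h_n}\nu_t$ and
$\diff t\,\Q^{\nu,\lambda_n,h_n}_t$ tends to $0$. The first measure converges to
$\nu$ and the second to $\mu$, so $\nu=\mu$.
\end{proof}

\begin{prop}
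There is a sampling scheme satisfying the hypotheses of
\cite[Theorem~2.3]{LZKS}, with $\delta_T=O(1/\log T)$, for which \eqref{eq:main}
fails almost surely.
\end{prop}

\begin{proof}
Let $\X$ be a circle, $\Psi=0$, $\P_0=\vol$ and $N^T_i=1$. The samples are then
independent and uniform. For $T\ge2$ set $n=\lfloor\log_2T\rfloor$. Take
$t^T_i=(i-1)/n$ for $i\le n$, and place the other $T-n$ instants in $(1-1/T,1)$.
Then $\delta_T\le1/n$, so the instants become dense.

Let $A$ be a closed half-circle, and let $E_T$ be the event that
$X^T_{1,1},\dots,X^T_{n,1}$ all lie in $A$. These events are independent, and
$E_T$ has probability $2^{-n}\ge1/T$. By the second Borel--Cantelli lemma,
infinitely many of them occur almost surely. On $E_T$ we have
$\mu^T([0,1]\times A)\ge t^T_{n+1}>1-1/T$. Hence, almost surely,
\[
\limsup_{T\to\infty}\mu^T([0,1]\times A)=1>\tfrac12=\mu([0,1]\times A).
\]
By the portmanteau theorem $\mu^T$ does not converge to $\mu$, and
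Proposition~\ref{prop:converse} shows that \eqref{eq:main} fails.
\end{proof}

\end{document}
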